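# FAIR REGULARIZATION AND A CANONICAL VALUE FOR BOUNDED INF-SUP PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Introduction.** Consider a bounded function $L:X\times Y\to\mathbf R$ on the product of two nonvoid sets. Write $\Delta(A)$ for the finitely supported probability measures on a set $A$, extend $L$ bilinearly to measures, and put

$$\alpha:=\inf_{\xi\in\Delta(X)}\sup_{y\in Y}L(\xi,y),\qquad \beta:=\sup_{\eta\in\Delta(Y)}\inf_{x\in X}L(x,\eta).$$

For convex-concave $L$ these are the usual primal and dual values. Without compactness or continuity they may differ. Wald's function $\operatorname{sgn}(y-x)$ on $\mathbf N=\{0,1,\dots\}$ has $\beta=-1$ and $\alpha=1$ [13]. The function of Sion and Wolfe on the unit square has $\beta=1/3$ and $\alpha=3/7$ [10].

Gwinner and Oettli [6] gave three ways of regularizing the primal and dual values so that they coincide. Each leads to one end of the gap: the first two to the dual value, the third to the number $\alpha$ above. If both variables are regularized together, the result depends in general on how this is done. Truncating Wald's problem yields $1$ or $-1$, according to which variable is cut off later. For semidefinite programs, Tsuchiya, Lourenço, Muramatsu and Okuno [11] obtain a limit which depends on the ratio of two perturbations.

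In game theory the gap has been treated with finitely additive strategies; see Yanovskaya [14] and Kindler [8]. Schervish and Seidenfeld [9] symmetrize the order of integration in order to make symmetric games fair, and prove a minimax theorem under an additional condition. Khan, Pedersen and Stinchcombe [7] obtain equilibria for all bounded games, but a zero-sum game may then have several equilibrium payoffs.

We ask whether there is a regularized value which belongs to $L$ itself and not to the regularization. For bounded $L$ there is one, and we reach it in three ways.

1. We let the two sides build up their measures in $N$ alternating steps. The resulting primal and dual values converge, at the rate $1/N$, to a common limit $\gamma(L)$. Only boundedness is assumed. If $\beta<\alpha$, then $\beta<\gamma(L)<\alpha$.

2. We exhaust countable sets $X$ and $Y$ by finite sets and charge each side a convex, inf-compact penalty for the levels of the exhaustion that it uses. A net of such pairs of penalties is called *fair* if it gives the limit $0$ to every bounded skew-symmetric problem, however the two sides are exhausted. Our main result, Theorem 2, states that fair schemes exist and that *every fair scheme converges to $\gamma(L)$, for every bounded $L$ on countable sets and every exhaustion*. Thus fairness on the symmetric problems determines the value of all the others.

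3. For a given bounded problem on countable sets, one sufficiently slowly growing penalty, multiplied by $\varepsilon\to0$, yields $\gamma(L)$. For bounded semialgebraic problems defined over $\mathbf Q$, a single explicit penalty serves for all of them. The Sion–Wolfe problem receives the value $20/49$.

The alternating steps are the classical device of Fleming [4] and Friedman [5] for differential games, and the requirement of fairness is suggested by [9]. The exhaustions, the penalties and the passage to a condensed Lagrangian are modelled on the first two schemes of [6]. The new point is that all fair schemes have the same limit.

Throughout, $m:=\inf L$, $M:=\sup L$, $\omega:=M-m$, and $L^\dagger(y,x):=-L(x,y)$. We use Fan's theorem [3] in the following form: if $A$ is compact and convex, $B$ is convex, and $f:A\times B\to\mathbf R$ is convex and lower semicontinuous in the first variable and concave in the second, then $\min_A\sup_Bf=\sup_B\min_Af$.

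**Regularization (1).** Let $\xi_i$ range over $\Delta(X)$ and $\eta_j$ over $\Delta(Y)$, and let $\bar\xi$ and $\bar\eta$ be the arithmetic means of $\xi_1,\dots,\xi_N$ and $\eta_1,\dots,\eta_N$. Define

$$\alpha_N:=\inf_{\xi_1}\sup_{\eta_1}\cdots\inf_{\xi_N}\sup_{\eta_N}L(\bar\xi,\bar\eta),\qquad \beta_N:=\sup_{\eta_1}\inf_{\xi_1}\cdots\sup_{\eta_N}\inf_{\xi_N}L(\bar\xi,\bar\eta).$$

These are the values of two games of $N$ rounds with perfect information, played by a minimizer and a maximizer. The regularized values are $\alpha^*:=\inf_N\alpha_N$ and $\beta^*:=\sup_N\beta_N$.

THEOREM 1. *For every bounded $L$ and every $N\ge1$,*

$$\beta\le\beta_N\le\beta^*=\alpha^*\le\alpha_N\le\alpha,\qquad \alpha_N-\beta_N\le\omega/N.$$

*Proof.* Moving an infimum to the left past a supremum does not decrease an expression. Hence $\beta_N\le\alpha_N$. In $\alpha_{NK}$, group the rounds into $N$ blocks of length $K$, and move the infima to the front of each block. Since $\Delta(X)$ and $\Delta(Y)$ are convex, this gives $\alpha_{NK}\le\alpha_N$. Likewise $\beta_{NK}\ge\beta_K$. Therefore $\beta=\beta_1\le\beta_K\le\alpha_N\le\alpha_1=\alpha$ for all $K,N$. Now let

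$$c:=\sup_{\eta_1}\inf_{\xi_1}\cdots\inf_{\xi_{N-1}}\sup_{\eta_N}\frac1N\sum_{i<N}L(\xi_i,\bar\eta).$$

Estimating the term with $\xi_N$ in $\beta_N$ gives $\beta_N\ge c+m/N$. Estimating the term with $\xi_1$ in $\alpha_N$, and renumbering, gives $\alpha_N\le c+M/N$. ∎

We write $\gamma=\gamma(L):=\alpha^*=\beta^*$. Since $\alpha_N(L^\dagger)=-\beta_N(L)$, we have

$$(1.1)\qquad \gamma(L^\dagger)=-\gamma(L).$$

COROLLARY 1. *If $\alpha>\beta$, then*

$$\beta+\frac{(\alpha-\beta)^2}{2(\alpha-m)}\ \le\ \gamma\ \le\ \alpha-\frac{(\alpha-\beta)^2}{2(M-\beta)}.$$

*Proof.* Let $s:=(\alpha-\beta)/(\alpha-m)$ and $\delta>0$. In the rounds $j\le(1-s)N$ the maximizer plays a fixed $\eta$ with $L(\cdot,\eta)\ge\beta-\delta$. Afterwards he plays $\eta_j$ with $L(\xi_i,\eta_j)\ge\alpha-\delta$ for all $i<j$. Such an $\eta_j$ exists by Fan's theorem on the convex hull of these $\xi_i$. Letting $N\to\infty$ and $\delta\to0$, we get

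$$\gamma\ge(1-s)\beta+(s-s^2/2)\alpha+s^2m/2,$$

which is the first inequality. The second follows from (1.1). ∎

The next lemma converts alternating play into a statement about finite subproblems.

LEMMA 1. *For every $\delta>0$ there is an inclusion-preserving map $\Gamma$ from the nonvoid finite subsets of $X$ to those of $Y$ with the following property. If $A_0\subset\dots\subset A_n$ are nonvoid finite subsets of $X$ and $(\rho_0,\dots,\rho_n)$ is a probability vector, then some $\eta\in\sum_k\rho_k\Delta(\Gamma(A_k))$ satisfies*

$$\sum_k\rho_k\min_{x\in A_k}L(x,\eta)\ge\gamma-\delta.$$

*Proof.* (i) We first find $N$ and maps $\tau_j:\Delta(X)^{j-1}\to\Delta(Y)$, $1\le j\le N$, which take finitely many values on $\Delta(A)^{j-1}$ for each finite $A$, and satisfy

$$(1.2)\qquad L\Big(\bar\xi,\ \frac1N\sum_j\tau_j(\xi_1,\dots,\xi_{j-1})\Big)\ge\gamma-\delta\quad\text{for all }\xi_1,\dots,\xi_N.$$

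By Theorem 1, for large $N$ the maximizer has a strategy $(\tau_j^0)$ which guarantees $\gamma-\delta/2$ in the game $\beta_N$. For each nonvoid finite $B\subset X$ fix a sufficiently fine finite net in $\Delta(B)$. Let $r(\xi)$ be a point of the net for $B=\operatorname{supp}\xi$ with $|L(\xi,\cdot)-L(r(\xi),\cdot)|\le\delta/2$. Then $\tau_j:=\tau_j^0(r(\xi_1),\dots,r(\xi_{j-1}))$ has the required properties.

(ii) Given any such maps, let $\Gamma(A)$ be the union of the supports of all their values on the sets $\Delta(A)^{j-1}$. Take $\xi=\sum_k\rho_k\xi^k$ with $\xi^k\in\Delta(A_k)$. Let $k(u)$, $0<u\le1$, be a nondecreasing function which takes the value $k$ on an interval of length $\rho_k$. Put

$$\xi_j:=N\int_{(j-1)/N}^{j/N}\xi^{k(u)}\,du,\qquad \eta_j:=\tau_j(\xi_1,\dots,\xi_{j-1}).$$

For $u>(j-1)/N$ the measures $\xi_1,\dots,\xi_{j-1}$ lie in $\Delta(A_{k(u)})$, so $\eta_j\in\Delta(\Gamma(A_{k(u)}))$. Hence

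$$\bar\eta=\int_0^1\eta_{\lceil Nu\rceil}\,du\in\sum_k\rho_k\Delta(\Gamma(A_k)).$$

Moreover $\bar\xi=\xi$, so $L(\xi,\bar\eta)\ge\gamma-\delta$. The finite dimensional minimax theorem now gives one $\eta$ which serves for all $\xi$. ∎

**Regularization (2).** In this section we work under two hypotheses.

(H1): $X=\bigcup_{k\in\mathbf N}X(k)$ and $Y=\bigcup_{k\in\mathbf N}Y(k)$, with increasing sequences of nonvoid finite sets. We call this pair of sequences an *exhaustion*.

Let $P\subset\ell^1$ be the set of probability vectors on $\mathbf N$, and write $\sigma[0,k):=\sum_{l<k}\sigma_l$. For $\rho,\sigma\in P$ the sets

$$X[\rho]:=\sum_k\rho_k\Delta(X(k)),\qquad Y[\sigma]:=\sum_l\sigma_l\Delta(Y(l))$$

are convex and compact in $\ell^1(X)$ and $\ell^1(Y)$. The saddle value of $L$ on their product is the *condensed Lagrangian*

$$w(\rho,\sigma)=\max_{\eta\in Y[\sigma]}\sum_k\rho_k\min_{x\in X(k)}L(x,\eta)=\min_{\xi\in X[\rho]}\sum_l\sigma_l\max_{y\in Y(l)}L(\xi,y).$$

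These formulas show that $w$ is bounded, Lipschitz, convex in $\rho$ and concave in $\sigma$.

(H2): $(R_t,S_t)_{t\in T}$ is a net of pairs of convex functions $P\to[0,+\infty]$, none identically $+\infty$, all with compact sublevel sets. We call it a *scheme*.

The regularized problem has the value

$$V_t(L):=\min_\rho\max_\sigma\,[\,w(\rho,\sigma)+R_t(\rho)-S_t(\sigma)\,],$$

where $\rho$ and $\sigma$ range over the points of finite penalty. A saddle point exists. Indeed, since $w$ is bounded, both variables may be confined to sublevel sets of their penalties, and Fan's theorem applies. The same holds for any bounded continuous convex-concave function in place of $w$.

For instance, let $R_t(\rho)=\sum p_k\rho_k$ and $S_t(\sigma)=\sum q_l\sigma_l$, where $p_k$ and $q_l$ increase to $+\infty$. Let $k(x)$ and $k(y)$ be the first levels containing $x$ and $y$. Then $V_t(L)$ is the value in mixed strategies of

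$$L(x,y)+p_{k(x)}-q_{k(y)},$$

which is a finite matrix game once dominated points are deleted. Penalties with the values $0$ and $+\infty$ give truncation. Nonlinear penalties and moment constraints are also admitted, and no relation between $R_t$ and $S_t$ is assumed.

Call $L$ *skew* if $X=Y$ and $L=L^\dagger$. Call a scheme *fair* if $V_t(L)\to0$ for every bounded skew $L$ on a countable set and every exhaustion. Here $X(k)$ and $Y(k)$ may differ.

THEOREM 2. *Fair schemes exist. A scheme is fair if and only if*

$$\lim_tV_t(L)=\gamma(L)$$

*for every bounded $L$ on countable sets and every exhaustion.*

The proof rests on two lemmas. The first bounds an arbitrary condensed Lagrangian from below in terms of one concave function of a real variable.

LEMMA 2. *Assume (H1), and let $\delta>0$. There are a strictly increasing $g:\mathbf N\to\mathbf N$ and a continuous, concave, nonincreasing $\lambda:[0,1]\to\mathbf R$ such that $\int_0^1\lambda\ge\gamma-\delta$ and*

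$$(2.1)\qquad w(\rho,\sigma)\ge\sum_k\rho_k\,\lambda\big(\sigma[0,g(k))\big)-\omega\,\sigma[0,g(0))\qquad(\rho,\sigma\in P).$$

*Proof.* (i) Take $\Gamma$ from Lemma 1 for $\delta/3$, and take $N$ with $\omega/N\le\delta/3$. For any $k_0<\dots<k_{N-1}$, that lemma provides an $\eta\in\frac1N\sum_j\Delta(\Gamma(X(k_j)))$ for which the nonincreasing numbers $\min_{x\in X(k_j)}L(x,\eta)$ have mean at least $\gamma-\delta/3$. Round these numbers down to $m+(\delta/3)\mathbf N$. This colours the $N$-element subsets of $\mathbf N$ with finitely many colours. By Ramsey's theorem there is an infinite set $\{n_0<n_1<\dots\}$ all of whose $N$-element subsets have the same colour $(c_0,\dots,c_{N-1})$. Put $c_N:=m$.

Let $\lambda$ be the least concave majorant of the points $(j/N,c_j)$, $0\le j\le N$. It is nonincreasing, and

$$\int_0^1\lambda\ge\frac1N\sum_{j=1}^Nc_j\ge\frac1N\sum_{j=0}^{N-1}c_j-\frac\omega N\ge\gamma-\delta.$$

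It is affine between certain nodes $0=u_0<\dots<u_r=1$, which are multiples of $1/N$ and satisfy $\lambda(u_i)=c_{Nu_i}$. Choose $g$ strictly increasing with $\Gamma(X(n_{l+N}))\subset Y(g(l))$ for all $l$.

(ii) We claim that for every finitely supported $\pi\in P$ there is an $\eta\in\sum_l\pi_l\Delta(Y(g(l)))$ with

$$(2.2)\qquad L(x,\eta)\ge\lambda(\pi[0,k))\qquad(k\in\mathbf N,\ x\in X(k)).$$

Suppose first that all the numbers $\pi[0,k)$ are nodes. Then $\pi$ is the mean of unit masses at some $l_0\le\dots\le l_{N-1}$. Take the $\eta$ of (i) for $k_j:=n_{l_j+j}$. It lies in the required set by the choice of $g$. Given $k$, let $j:=N\pi[0,k)$. If $j<N$, then $k\le l_j\le k_j$, so $L(x,\eta)\ge c_j$ on $X(k)$. If $j=N$, the same inequality is trivial. This is (2.2).

For general $\pi$ we round at random. For $0<\theta<1$ and $u\in[u_i,u_{i+1}]$, let $r_\theta(u):=u_{i+1}$ if $u>u_i+\theta(u_{i+1}-u_i)$, and $r_\theta(u):=u_i$ otherwise. The map $r_\theta$ is nondecreasing, fixes the nodes, and satisfies

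$$\int_0^1r_\theta(u)\,d\theta=u,\qquad\int_0^1\lambda(r_\theta(u))\,d\theta=\lambda(u).$$

Define $\pi^\theta\in P$ by $\pi^\theta[0,k):=r_\theta(\pi[0,k))$. Only finitely many different $\pi^\theta$ occur, their mean is $\pi$, and each falls under the first case. The mean of the corresponding measures $\eta$ satisfies (2.2).

(iii) By continuity it suffices to prove (2.1) for finitely supported $\sigma$. Apply (ii) with $\pi[0,k):=\sigma[0,g(k))$ for $k\ge1$, and write $\eta=\sum\pi_l\eta^l$ with $\eta^l\in\Delta(Y(g(l)))$. In the term $\pi_0\eta^0$, replace the portion $\sigma[0,g(0))\,\eta^0$ by the same mass at a point of $Y(0)$. The new measure lies in $Y[\sigma]$, and $L(x,\cdot)$ has dropped by at most $\omega\,\sigma[0,g(0))$. Since $\lambda$ is nonincreasing, (2.2) gives (2.1). ∎

Next we construct the skew problems on which a scheme will be tested. Fix $g$ as in Lemma 2, and put

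$$h(l):=\min\{k\mid l<g(k)\},\qquad \tilde S_t(\sigma):=S_t(\sigma)+\omega\,\sigma[0,g(0)).$$

Let $F_\rho$ be the distribution function obtained by spreading each mass $\rho_k$ uniformly over $[2k+1,2k+2]$. Let $G_\sigma$ be obtained by spreading each $\sigma_l$ uniformly over $[2h(l),2h(l)+1]$. Both functions are continuous, and they depend affinely on $\rho$ and $\sigma$. For $\varphi\in C[0,1]$ we have

$$(2.3)\qquad\int\varphi(G_\sigma)\,dF_\rho=\sum_k\rho_k\varphi\big(\sigma[0,g(k))\big),\qquad\int\varphi(F_\rho)\,dG_\sigma=\sum_l\sigma_l\varphi\big(\rho[0,h(l))\big).$$

Define

$$\Psi_\varphi(F,G):=\int\varphi(G)\,dF-\int\varphi(F)\,dG.$$

If $\varphi$ is concave, then $\Psi_\varphi(F_\rho,G_\sigma)$ is convex in $\rho$ and concave in $\sigma$. In that case let $v_t(\varphi)$ be the saddle value of $\Psi_\varphi(F_\rho,G_\sigma)+R_t(\rho)-\tilde S_t(\sigma)$.

LEMMA 3. *If the scheme is fair, then $v_t(\varphi)\to0$ for every continuous, concave, nonincreasing $\varphi$.*

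*Proof.* By uniform approximation we may assume $\varphi=\min_{a\in\mathcal A}a$, where $\mathcal A$ is a finite set of nonincreasing affine functions. On $\mathbf N\times\mathcal A\times\{0,1\}$ consider the bounded skew function

$$K\big((n,a,e),(n',a',e')\big):=a(\mathbf 1_{n'<n})-a'(\mathbf 1_{n<n'})+\omega(e'-e).$$

Let level $k$ of the minimizer consist of the triples with $n\le2k+1$. Let level $l$ of the maximizer consist of those with $n'\le2h(l)$ and $e'\le h(l)$. This is an exhaustion.

The function $K$ is nonincreasing in $n,e$ and nondecreasing in $n',e'$. So at each level both sides may give these coordinates their largest admissible values. The choices of $a$ and $a'$ then separate, and by (2.3) the condensed Lagrangian of $K$ is

$$\Psi_\varphi(F_\rho,G_\sigma)-\omega\,\sigma[0,g(0)).$$

Hence $v_t(\varphi)=V_t(K)\to0$. ∎

*Proof of Theorem 2.* (i) *Existence.* Let $T$ consist of the pairs $(\varepsilon,f)$, where $\varepsilon>0$ and $f:\mathbf N\to\mathbf N$ is nondecreasing with $f(k)>k$. Direct $T$ by decreasing $\varepsilon$ and pointwise increasing $f$. With $f^n$ denoting the $n$-th iterate, put

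$$(2.4)\qquad p_k:=\min\{n\mid k\le f^n(0)\},\qquad R_t(\rho)=S_t(\rho):=\varepsilon\sum_kp_k\rho_k.$$

Then $p_k\to\infty$ and $p_{f(k)}\le p_k+1$.

Let $L$ be skew, with a given exhaustion. For large $t$ we have $X(k)\subset Y(f(k))$ and $Y(k)\subset X(f(k))$ for all $k$. If $\sigma$ is the image of $\rho$ under $f$, then $X[\rho]\subset Y[\sigma]$. Since $L(\xi,\xi)=0$, it follows that $w(\rho,\sigma)\ge0$. Also $S_t(\sigma)\le R_t(\rho)+\varepsilon$. Thus $V_t(L)\ge-\varepsilon$, and symmetrically $V_t(L)\le\varepsilon$. So this scheme is fair.

(ii) *Reductions.* By (1.1), $\gamma$ vanishes on skew functions, so a scheme which always converges to $\gamma$ is fair. Conversely, let a fair scheme be given. It suffices to prove $\liminf V_t(L)\ge\gamma$. Indeed, the scheme $(S_t,R_t)$ is also fair, and applying this inequality to it and to $L^\dagger$ gives $\limsup V_t(L)\le\gamma$.

Take $g$ and $\lambda$ from Lemma 2. After lowering $\lambda$ by at most $\delta$, we may assume that $\mu:=\lambda/2$ is a polynomial with $\mu'\le-\nu$ and $\mu''\le-2\nu$ on $[0,1]$, for some $\nu>0$. (Take a Bernstein polynomial of $\lambda$ and subtract a small multiple of $1+u+u^2$.) Then (2.1) still holds, and $\int_0^1\lambda\ge\gamma-2\delta$.

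Let $(\rho^t,\sigma^t)$ be a saddle point of

$$H_t(\rho,\sigma):=\Psi_\mu(F_\rho,G_\sigma)+R_t(\rho)-\tilde S_t(\sigma).$$

Write $F:=F_{\rho^t}$ and $G:=G_{\sigma^t}$, suppressing $t$. We shall show that $F-G$ tends to zero, and deduce that $\sigma^t$ is a good choice also for $L$.

All norms below are supremum norms. For continuous distribution functions $F_0,F_1,F_2$ and $\varphi\in C^1[0,1]$, integration by parts gives

$$(2.5)\qquad\int\varphi(F_0)\,d(F_1-F_2)=-\int\varphi'(F_0)(F_1-F_2)\,dF_0.$$

(iii) *We have $\Psi_\varphi(F,G)\to0$ for every $\varphi\in C^2[0,1]$.* Fix $\kappa>0$ so small that $\mu+\kappa\varphi$ is concave and nonincreasing. Let $\hat\sigma$ be the second component of a saddle point for $v_t(\mu+\kappa\varphi)$, and let $\hat G:=G_{\hat\sigma}$. Then

$$H_t(\rho^t,\hat\sigma)+\kappa\Psi_\varphi(F,\hat G)\ge v_t(\mu+\kappa\varphi).$$

On the other hand, $\sigma\mapsto H_t(\rho^t,\sigma)+\nu\int G_\sigma^2\,dF$ is concave, because $\mu(u)+\nu u^2$ is concave. Since $\sigma^t$ maximizes $H_t(\rho^t,\cdot)$, comparison along the segment from $\sigma^t$ to $\hat\sigma$ gives

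$$H_t(\rho^t,\hat\sigma)\le v_t(\mu)-\nu\int(G-\hat G)^2\,dF.$$

Combining the two inequalities with Lemma 3, we obtain

$$(2.6)\qquad0\le\nu\int(G-\hat G)^2\,dF\le\kappa\Psi_\varphi(F,\hat G)+o(1)\le2\kappa\|\varphi\|+o(1).$$

In particular $\liminf\Psi_\varphi(F,\hat G)\ge0$. By (2.5),

$$|\Psi_\varphi(F,G)-\Psi_\varphi(F,\hat G)|\le2\|\varphi'\|\int|G-\hat G|\,dF.$$

So (2.6) and the Cauchy–Schwarz inequality yield

$$\liminf_t\Psi_\varphi(F,G)\ge-2\|\varphi'\|\,(2\kappa\|\varphi\|/\nu)^{1/2}.$$

The left side does not depend on $\kappa$. Let $\kappa\to0$, and then replace $\varphi$ by $-\varphi$.

(iv) *We have $\|F-G\|\to0$.* For $0\le a<b\le1$ choose $\varphi\in C^2[0,1]$ with $0\le\varphi\le1$, equal to $1$ on $[0,a]$ and to $0$ on $[b,1]$. If $F(s)\le a$ and $G(s)\ge b$ at some point $s$, then

$$\int\varphi(G)\,dF\le F(s)\le a,\qquad\int\varphi(F)\,dG\ge G(s)\ge b.$$

Hence $|\Psi_\varphi(F,G)|\ge b-a$. The same conclusion holds with $F$ and $G$ interchanged. By (iii), neither situation occurs for large $t$. Applying this to the finitely many pairs $(a,b)=(i/n,(i+1)/n)$, we get $\|F-G\|\le2/n$ for large $t$.

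(v) *Conclusion.* Let $R_t(\rho)<\infty$ and $\hat F:=F_\rho$. The derivative of $\Psi_\mu(\cdot,G)$ at $F$ in the direction $\hat F-F$ is

$$D=\int\mu(G)\,d(\hat F-F)-\int\mu'(F)(\hat F-F)\,dG.$$

Since $\rho^t$ minimizes $H_t(\cdot,\sigma^t)$ and $R_t$ is convex, we have $D+R_t(\rho)-R_t(\rho^t)\ge0$. Replacing $\mu'(F)$ by $\mu'(G)$, and using (2.5) and $\lambda=2\mu$, we find

$$D\le\int\lambda(G)\,d(\hat F-F)+\|\mu''\|\,\|F-G\|.$$

Together with (2.1) and (2.3) this gives

$$\begin{aligned}w(\rho,\sigma^t)+R_t(\rho)-S_t(\sigma^t)&\ge\int\lambda(G)\,d\hat F+R_t(\rho)-\tilde S_t(\sigma^t)\\&\ge\int\lambda(G)\,dF+R_t(\rho^t)-\tilde S_t(\sigma^t)-\|\mu''\|\,\|F-G\|\\&=\int\lambda(G)\,dF+v_t(\mu)-\Psi_\mu(F,G)-\|\mu''\|\,\|F-G\|.\end{aligned}$$

The last line does not depend on $\rho$, so it is a lower bound for $V_t(L)$. Its last three terms tend to zero by Lemma 3, (iii) and (iv). By (iv), its first term differs by $o(1)$ from $\int\lambda(F)\,dF=\int_0^1\lambda$. Thus $\liminf V_t(L)\ge\gamma-2\delta$, and $\delta$ was arbitrary. ∎

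COROLLARY 2. *Let a scheme satisfy $R_t=S_t$. Suppose that, for every bounded $L$ on countable sets, $\lim_tV_t(L)$ exists and does not depend on the exhaustion. Then this limit is $\gamma(L)$.*

*Proof.* For skew $L$ and $X(k)=Y(k)$ we have $V_t(L)=0$. Hence the scheme is fair. ∎

*Remarks.* (i) Boundedness cannot simply be dropped. For $L(x,y)=y-x$ on $\mathbf Z\times\mathbf Z$, relabelling $Y$ turns $L$ into $L+1$. So no finite value can be independent of labels and commute with the addition of constants.

(ii) Nets are needed in Theorem 2, because no sequence $(R_n,S_n)$ is fair. Suppose one were. The skew function $e'-e$ on $\{0,1\}$, with $e'=1$ admitted from level $l$ on, shows that

$$\min R_n-\min_\sigma\big(S_n(\sigma)+\sigma[0,l)\big)\to0\qquad\text{for each }l\ge0.$$

Hence there are $n_l\to\infty$ and $\sigma^l$ with $\sigma^l[0,l)\to0$ and $S_{n_l}(\sigma^l)-\min R_{n_l}\to0$. By compactness, choose strictly increasing $k_l$ such that $\rho[0,k_l)\ge1-2^{-l}$ whenever $R_{n_l}(\rho)\le\min R_{n_l}+2$. For Wald's function with $X(k)=\{0,\dots,k\}$ and $Y(l)=\{0,\dots,k_l\}$ we get $\liminf V_{n_l}\ge1$, a contradiction.

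**Regularization (3).** A one-parameter family of penalties does suffice once the problem, or a suitable class of problems, is fixed. Let $X$ and $Y$ again be arbitrary. Let $X(k)\subset X$ and $Y(k)\subset Y$ be increasing sequences of nonvoid finite sets, which need not exhaust $X$ and $Y$. Given a nondecreasing unbounded sequence of real numbers $p_k\ge0$, let $V_\varepsilon$ be the value in mixed strategies of

$$L(x,y)+\varepsilon p_{k(x)}-\varepsilon p_{k(y)}$$

on $\bigcup X(k)\times\bigcup Y(k)$. We use the hypothesis

(H3): For every $\delta>0$ there are maps $\Gamma$ and $\Gamma^\dagger$ as in Lemma 1, for $L$ and $L^\dagger$ respectively, and a map $g:\mathbf N\to\mathbf N$, such that $\sup_k(p_{g(k)}-p_k)<\infty$ and

$$\Gamma(X(k))\subset Y(g(k)),\qquad\Gamma^\dagger(Y(k))\subset X(g(k))\qquad(k\in\mathbf N).$$

LEMMA 4. *Under (H3), $V_\varepsilon\to\gamma(L)$ as $\varepsilon\to0$.*

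*Proof.* Let $C$ be the supremum in (H3), and let $\sigma$ be the image of $\rho$ under $g$. Lemma 1 and the continuity of $w$ give $w(\rho,\sigma)\ge\gamma-\delta$. The penalty of $\sigma$ exceeds that of $\rho$ by at most $C\varepsilon$. Thus $V_\varepsilon\ge\gamma-\delta-C\varepsilon$. The upper bound is symmetric. ∎

For a point $x$ with real algebraic coordinates, let $s(x)$ be the maximum of $3$, the degrees of the coordinates, and their absolute logarithmic heights. By Northcott's theorem [1, Chapter 1], the sublevel sets of $s$ in a given dimension are finite.

THEOREM 3. (a) *Let $L$ be bounded and assume (H1). There is an $f:\mathbf N\to\mathbf N$ such that $V_\varepsilon\to\gamma(L)$ for every nondecreasing unbounded $p$ with $\sup_k(p_{f(k)}-p_k)<\infty$. Such sequences $p$ exist.*

(b) *Let $X\subset\mathbf R^d$, $Y\subset\mathbf R^e$ and the bounded function $L$ be semialgebraic and defined over $\mathbf Q$. Then the value in mixed strategies of*

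$$L(x,y)+\varepsilon\log\log s(x)-\varepsilon\log\log s(y)$$

*on the algebraic points of $X$ and $Y$ tends to $\gamma(L)$ as $\varepsilon\to0$.*

*Proof.* (a) For $\delta=1/n$ choose $g_n$ satisfying the two inclusions of (H3). Take $f$ nondecreasing with $f(k)>k$ and $f(k)\ge g_n(k)$ for $n\le k$. Then every $p$ as in the statement satisfies (H3), and (2.4) provides one such $p$.

(b) Let $X(k)$ and $Y(k)$ consist of the algebraic points with $\log\log s\le k+k_0$, where $k_0$ is so large that these sets are nonvoid. Let $p_k:=k$. The penalties in the statement differ from $\varepsilon p_{k(\cdot)}$ by $O(\varepsilon)$, uniformly. So it suffices to verify (H3) with $g(k)=k+\text{const}$. By symmetry we need only construct $\Gamma$.

The sets $\{x\mid L(x,y)>c\}$ form a semialgebraic family, hence a Vapnik–Chervonenkis class [2, Chapter 5]. By [12], every $\xi\in\Delta(X)$ is approximated uniformly on this class by an empirical measure on its support, with a sample size that depends only on the class and the accuracy. Integrating over $c$, we obtain an $n$ such that every $\xi$ has points $x_1,\dots,x_n\in\operatorname{supp}\xi$ with

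$$(3.1)\qquad\Big|L(\xi,y)-\frac1n\sum_iL(x_i,y)\Big|\le\delta/4\qquad(y\in Y).$$

We take $n$ so that the corresponding statement also holds in $Y$.

For large $N$ the maximizer can guarantee $\gamma-\delta/4$ in the game $\beta_N$. Restrict both sides to empirical measures of $n$-tuples. Approximating each of his moves, he can still guarantee $\gamma-\delta/2$, and hence some rational number $b\ge\gamma-3\delta/4$. This is a first-order statement about the real field with rational coefficients. By definable choice [2, Chapter 6], a semialgebraic family of nonvoid sets has a semialgebraic selection defined over the same parameters. So $b$ is guaranteed by a strategy consisting of semialgebraic maps $X^{n(j-1)}\to Y^n$ defined over $\mathbf Q$.

Composing these maps with the sampling (3.1) gives maps $\tau_j$ as in (1.2). Part (ii) of the proof of Lemma 1 then gives $\Gamma$. Every coordinate of a point of $\Gamma(A)$ has the form $\phi(a)$, where $a$ is a tuple of coordinates of points of $A$, and $\phi$ belongs to a fixed finite list of semialgebraic functions defined over $\mathbf Q$.

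Describe the graph of $\phi$ by sign conditions on integer polynomials $Q_i(a,z)$. The number $\phi(a)$ is a root of some $Q_i(a,\cdot)\not\equiv0$, since otherwise the conditions would also hold for all nearby $z$. Let $a$ have $q$ coordinates. Then the degree of $\phi(a)$ is $O(s(a)^q)$. Its height is $O(s(a))$, since the height of a root exceeds the height of the coefficient vector by at most $\log2$. As $s(a)\ge3$, we conclude that $s(\phi(a))\le s(a)^C$, with $C$ independent of $a$. Therefore $\Gamma(X(k))\subset Y(k+\lceil\log C\rceil)$, and Lemma 4 applies. ∎

*Remark.* Uncountable problems reduce to countable ones. Any countable subsets of $X$ and $Y$ are contained in nonvoid countable sets $X_0,Y_0$ which are closed under the maps $\Gamma$ and $\Gamma^\dagger$ for all $\delta=1/n$. Exhaust $X_0$ and $Y_0$. As in the proof of (a), a sufficiently slow $p$ satisfies (H3) both for $L$ and for its restriction to $X_0\times Y_0$. So the two have the same $\gamma$, and every fair scheme, run on any exhaustion of $X_0$ and $Y_0$, converges to $\gamma(L)$.

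*Example.* The Sion–Wolfe function [10] on $[0,1]^2$ is

$$L(x,y)=\begin{cases}-1&\text{if }y<x<y+\frac12,\\ \ \ 0&\text{if }x=y\text{ or }x=y+\frac12,\\ \ \ 1&\text{otherwise.}\end{cases}$$

We show that $\gamma=20/49$. Let $N$ be a multiple of $49$, and say that round $i$ takes place at time $u=i/N$. A player *overbids* if he picks a point of $(0,\frac12)$ which exceeds all points of $[0,\frac12)$ used so far by his opponent.

In the game $\beta_N$, let the maximizer play $y=0$ in $2/7$ of the rounds, then $y=1$ in $4/7$ of them, and overbid in the last $1/7$. In the game $\alpha_N$, let the minimizer play $x=\frac12$ in $8/49$ of the rounds, then $x=1$ in $30/49$ of them, and overbid in the last $11/49$. For a point $z$ used by the opponent at time $u$, the definition of $L$ gives the following bounds.

| $z$ | $0$ | $(0,\frac12)$ | $\frac12$ | $(\frac12,1)$ | $1$ |
|---|---|---|---|---|---|
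| $L(z,\bar\eta)\ge$ | $\frac57$ | $\frac37-2(u-\frac67)^+$ | $\frac37$ | $\frac57$ | $\frac37$ |
| $L(\bar\xi,z)\le$ | $\frac{19}{49}$ | $\frac{11}{49}+2(u-\frac{38}{49})^+$ | $\frac{11}{49}$ | $-\frac{11}{49}$ | $\frac{19}{49}$ |

Every entry of the first row is at least $\frac37-2(u-\frac67)^+$. Every entry of the second is at most $\frac{19}{49}+2(u-\frac67)^+$. Averaging over $u$ and letting $N\to\infty$, we obtain

$$\frac37-\frac1{49}\le\gamma\le\frac{19}{49}+\frac1{49}.$$

Hence $\gamma=20/49$, and this is the limit in Theorem 3(b). It differs from the midpoint $8/21$ of the duality gap.
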